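# Robust Learning of Sum-Product Networks with Given Scopes to Near-Optimal Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum-product networks with latent sum nodes are trained by local search, which offers no guarantee on the likelihood reached and no protection against contaminated data. We show that both can be had once the admissible scopes are given and the learned network is allowed to be larger. Let $s$ bound the size of the competing networks, the number of scopes and the number of variable values. From $s^{O(1/\epsilon)}$ complete records, a counting procedure builds in polynomial time a sum-product network whose expected log-loss is at most $1+\epsilon$ times that of the best competitor, plus $O(\log s)$. The data distribution is arbitrary, and the competitors need not be tree-shaped or selective. The guarantee holds on every subpopulation that makes up at least a fraction $1/s$ of the data. When the scopes are unknown, an autoregressive model achieves the same guarantee in quasi-polynomial time, with a further loss of $\epsilon$ per variable. Achieving this with a sum-product network as output is NP-hard under randomized reductions. Statistical-query lower bounds match both exponents up to constant factors. We also show that the lower, upper and Bayesian log-likelihoods of a dataset in a credal sum-product network are NP-hard to approximate within some constant factor.

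*Keywords:* Sum-product networks, credal sets, agnostic learning, log-loss, robust statistics.

## 1. Introduction

Sum-product networks (SPNs) represent high-dimensional distributions by arithmetic circuits in which marginals can be computed in linear time [20]. Learning them is much less well understood than querying them. If the network is selective, so that a record determines the choices made at its sum nodes, the maximum-likelihood weights are ratios of counts [18]. Otherwise one resorts to expectation-maximization, gradient methods or recursive clustering [9, 20], none of which is known to come close to the optimum. Statistical guarantees have been studied in [2, 14]. On the computational side, SPNs include probabilistic automata, for which likelihood maximization is hard [1] and accurate density estimation is as hard as learning noisy parities [12].

Mauá, Conaty, Cozman, Poppenhaeger and de Campos [16] introduced credal sum-product networks (CSPNs) to measure how much the conclusions of a learned network depend on its weights, and hence on its data. Their algorithms examine one query on a network that has already been trained. They close by asking for bounds on the likelihood of a whole dataset, with the aim of learning more robust networks, and for a comparison with Bayesian integration over the weights [24]. Later work learns CSPNs [15] or robustifies a circuit after training [6]. For fully observed Bayesian networks with balanced parameters and no rare parent configurations, there are efficient learners that tolerate a small fraction of outliers [5].

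In this work we show that those likelihood bounds are hard to approximate, and that the goal behind them can still be reached. Given a family of admissible scopes, we construct an SPN from counts alone. With polynomially many records, its log-loss is within a factor $1+\epsilon$, plus a logarithmic term, of that of every SPN of a given size with those scopes. The guarantee holds on every large enough part of the data, each part being compared with its own best graph and weights. It therefore survives even when most records are outliers. To our knowledge, no efficient learner with near-optimal log-loss was known for general SPNs, even on clean data.

The closest results concern sequences. Lempel–Ziv coding competes with all finite-state sources [19, 25]. Sharan, Kakade, Liang and Valiant [21] show that windows of length $O(\log s/\epsilon)$ predict a hidden Markov model with $s$ states with excess loss $\epsilon$ per symbol. Both arguments cut a sequence at places where little information crosses. In a general SPN the available cuts depend on latent choices and differ between records. We find them by adapting the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [23], with the loss of the record playing the role of the degree.

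The paper is organized as follows. Section 2 fixes notation, and Section 3 states the hardness of the likelihood bounds. Section 4 shows how any SPN splits a record into a few probable pieces. Section 5 contains the main result, on learning with given scopes. Section 6 treats unknown scopes, where we obtain a quasi-polynomial learner with an additional loss of $\epsilon$ per variable, and show that making its output an SPN is hard. Section 7 gives statistical-query lower bounds, and Section 8 discusses limitations. The proofs of the negative results are in the Appendix.

## 2. Sum-Product Networks

Let $X_1,\dots,X_n$ be finite-valued variables and write $[n]=\{1,\dots,n\}$. A *record* $x$ assigns a value to every variable, and $\mathcal X$ is the set of records. For $B\subseteq[n]$, we write $x_B$ for the restriction of $x$ to $B$ and $U_B$ for the uniform distribution on such restrictions. Logarithms are natural. Throughout, $s\ge2$ is an integer with $s\ge\sum_i|X_i|$, so that $n\le s$ and $\log|\mathcal X|\le s$.

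An SPN $S$ is a rooted acyclic directed graph whose leaves are indicators of events $X_i=a$ and whose other nodes are sums and products. The *scope* $\mathrm{sc}(u)$ of a node $u$ is the set of variables appearing below it. The children of a sum node $u$ have equal scopes, and its arcs carry nonnegative weights $w_{uv}$ that add up to one. The children of a product node have disjoint scopes. The value $S^u(x)$ of node $u$ is then a probability distribution on the realizations of $\mathrm{sc}(u)$, and $S(x)$ is the value of the root.

The *size* of $S$ is its number of nodes plus its number of arcs. We assume that product nodes have two children, which can be arranged by at most tripling the size. The *log-loss* of a distribution $S$ on a record $x$, and on a distribution $P$, is

$$\ell_S(x)=-\log S(x),\qquad L_P(S)=\sum_xP(x)\,\ell_S(x).$$

Let $\mathcal R$ be a family of nonempty subsets of $[n]$ that contains $[n]$. An SPN is *over* $\mathcal R$ if all its scopes belong to $\mathcal R$. Architectures are often specified by such families [7]. One may take the scopes of a given graph, or the rectangles of an image [20]. One may also take all intervals of $[n]$, which covers hidden Markov models.

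We need the gate quotients of [23]. Fix a record $x$. The *factor* $f_{ij}$ of an arc $i\to j$ is $w_{ij}$ if $i$ is a sum node, and is the value of the other child if $i$ is a product node. For $v$ equal to or below $u$, let $S^{u|v}(x)$ be the sum, over all directed paths from $u$ to $v$, of the product of their factors. In particular, $S^{u|u}=1$.

The function $S^{u|v}$ depends only on the variables in $\mathrm{sc}(u)\setminus\mathrm{sc}(v)$, and its sum over their realizations is at most one. This follows by induction upward from $v$. At a sum node, it is a combination of the children's quotients with total weight at most one. At a product node, exactly one child $j$ leads to $v$, and $S^{u|v}=S^{j|v}S^{j'}$ for the other child $j'$.

A *piece* of $S$ is a pair $(B,p)$ with $B\ne\emptyset$, of the form $(\mathrm{sc}(u),S^u)$ or $(\mathrm{sc}(u)\setminus\mathrm{sc}(v),S^{u|v})$. Thus $p$ is a nonnegative function of $x_B$ with total mass at most one. A network of size at most $s$ has at most $s^2$ pieces.

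## 3. Likelihood of a Dataset

A CSPN is a set $\{S_{\mathbf w}:\mathbf w\in\mathcal C\}$ of SPNs on one graph, in which the weights of each sum node vary independently in a polytope [16]. The basic example is the *$\eta$-contamination* of a weight vector $u$, which consists of all $(1-\eta)u+\eta v$ with $v$ a probability vector.

The *lower* and *upper likelihoods* of a dataset $x^1,\dots,x^N$ are the minimum and maximum of $\prod_kS_{\mathbf w}(x^k)$ over $\mathcal C$. The *marginal likelihood* is the mean of this product under a prior on $\mathcal C$. For $N=1$, the two bounds can be computed in polynomial time [16, Corollary 1]. A constant number of records already makes them hard.

**Theorem 1.** *For every rational $\eta\in(0,1]$ there is $c>0$ such that the following quantities are NP-hard to approximate within a factor $1+c$: the negative logarithms of the lower likelihood, of the upper likelihood, and of the marginal likelihood under the uniform prior. This holds for datasets with a bounded number of records, and for CSPNs whose only imprecise nodes are $\eta$-contaminated uniform distributions of single binary variables.*

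The proof, in Appendix A, encodes a maximum cut problem with two records for each matching of the graph.

Theorem 1 concerns the weights of one fixed network. It leaves open the possibility of predicting nearly as well as the best weights by means of a different network. To rule out memorization, we score a learner only on records it has not yet seen.

## 4. Parsing Records

We first show that any SPN explains a record by a few pieces, each of which gives its part of the record a fairly large probability. It would not suffice to cut up the most probable configuration of the latent variables, since that configuration can be exponentially less probable than the record. The parameter $h$ below is $0$ in Section 5 and $1$ in Section 6.

**Lemma 1.** *Let $S$ have size at most $s$, and let $S(x)>0$, $\tau\ge4\log s$ and $h\in\{0,1\}$. Put $F=\ell_S(x)+hn$. There are pieces $(B_1,p_1),\dots,(B_m,p_m)$ whose sets partition $[n]$, such that*

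*(a) $m\le1+8F/\tau$;*

*(b) $-\log p_j(x)+h|B_j|\le2\tau$ for every $j$;*

*(c) $\sum_j-\log p_j(x)\le\ell_S(x)+(4F/\tau)\log s$.*

*Proof.* Let $\phi(u)=-\log S^u(x)+h|\mathrm{sc}(u)|$. We maintain a set of active nodes, initially the root, and repeat the following step while some active node $u$ has $\phi(u)>2\tau$.

Call a node $v$ *low* if $\phi(v)\le\phi(u)-\tau$. Every leaf of positive value is low, and $u$ is not. Expand $S^u(x)$ along paths from $u$. At a sum node, follow all children that contribute a positive term. At a product node, follow one child with the larger value of $\phi$. Stop at the first low node.

Group the resulting paths by their last arc. There are at most $s$ groups, so some last arc $i\to j$ satisfies

$$S^{u|i}(x)\,f_{ij}\,S^j(x)\ge S^u(x)/s. \tag{1}$$

If $i$ is a sum node, the *successor* of $u$ is $j$. If $i$ is a product node, the successors are both children of $i$. In either case the successors are low, their scopes partition $\mathrm{sc}(i)$, and $i$ is not low. Replace $u$ by its successors. If $B=\mathrm{sc}(u)\setminus\mathrm{sc}(i)$ is nonempty, output the piece $(B,S^{u|i})$.

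Let $c=-\log S^{u|i}(x)+h|B|\ge0$. The product of the successors' values is at least $f_{ij}S^j(x)$, so (1) gives

$$c+\sum_{v\text{ successor}}\phi(v)\le\phi(u)+\log s. \tag{2}$$

Also $S^i(x)\ge f_{ij}S^j(x)$, so $c+\phi(i)\le\phi(u)+\log s$. As $i$ is not low, $c\le\tau+\log s\le2\tau$.

To count the steps, let $\psi(v)=\max\{\phi(v)-\tau/2,0\}$. If at most one successor has positive $\psi$, the sum of $\psi$ over the successors is at most $\psi(u)-\tau$. If two do, then by (2) that sum is at most

$$\phi(u)+\log s-\tau\le\psi(u)-\tau/4.$$

Hence there are at most $4F/\tau$ steps. When they end, output $(\mathrm{sc}(u),S^u)$ for each active node $u$.

All the pieces satisfy (b), and their sets partition $[n]$. A step outputs at most one piece and increases the number of active nodes by at most one, which gives (a). Adding (2) over all steps and subtracting $hn$ gives (c). □

The learner does not know the functions $p_j$. It can, however, replace each by the frequency of the same assignment in the entire dataset, regardless of which records used the piece. For a sequence $x^1,\dots,x^N$ and a nonempty set $B$, define the probability distribution

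$$E^k_B(a)=\frac{U_B(a)+|\{j<k:x^j_B=a\}|}{k}.$$

We write $E^k_B(x)$ for $E^k_B(x_B)$. The next bound plays the role of Ziv's inequality in the analysis of Lempel–Ziv coding [19, 25].

**Lemma 2.** *Let $(B,p)$ be a piece, and let $J\subseteq[N]$ satisfy $p(x^k)\ge e^{-2\tau}$ for all $k\in J$. Then*

$$\sum_{k\in J}\log\frac{p(x^k)}{E^k_B(x^k)}\le3|J|\log s+\frac{2N}{s^3}+e^{2\tau}(s+\log N).$$

*Proof.* Let $n_a$ be the number of $k\in J$ with $x^k_B=a$. At most $e^{2\tau}$ assignments have $n_a>0$, and the products over $a$ below range over these.

The numerators of $E^k_B(x^k)$ at the occurrences of $a$ in $J$ have product at least $(n_a-1)!/|\mathcal X|\ge n_a!/(N|\mathcal X|)$. The denominators over all of $J$ have product at most $N!/(N-|J|)!$. With $\beta=s^{-3}$, the multinomial theorem gives

$$\frac{N!}{(N-|J|)!\,\prod_an_a!}\,(1-\beta)^{N-|J|}\prod_a(\beta p(a))^{n_a}\le1.$$

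Therefore

$$\prod_{k\in J}E^k_B(x^k)\ge(N|\mathcal X|)^{-e^{2\tau}}(1-\beta)^N\beta^{|J|}\prod_{k\in J}p(x^k).$$

Take logarithms and use $-\log(1-\beta)\le2\beta$. □

Both learners use the two lemmas in the following combined form.

**Lemma 3.** *Let $0<\epsilon\le1$, $\tau=(60/\epsilon)\log s$, $N\ge s^{250/\epsilon}$, $h\in\{0,1\}$ and $K\subseteq[N]$. Let $S$ have size at most $s$, with $L=\sum_{k\in K}\ell_S(x^k)$ finite, and put $F=L+hn|K|$. For $k\in K$, let $\pi_k$ be the partition given by Lemma 1 for $x^k$, and let $M=\sum_{k\in K}|\pi_k|$. Then*

$$M\log s\le|K|\log s+\tfrac{8}{60}\epsilon F, \tag{3}$$

$$\sum_{k\in K}\sum_{B\in\pi_k}-\log E^k_B(x^k)\le L+\tfrac{4}{60}\epsilon F+3M\log s+\frac{3N}{s}. \tag{4}$$

*Proof.* Inequality (3) is the sum of Lemma 1(a) over $K$.

A record uses each piece at most once. Apply Lemma 2 to each piece, with $J$ the set of $k\in K$ that use it. This is allowed by Lemma 1(b). Add over the at most $s^2$ pieces and use Lemma 1(c). We obtain (4) with last term $2N/s+\Gamma$, where $\Gamma=s^2e^{2\tau}(s+\log N)$. Since $s+\log N\le s\sqrt N$,

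$$\Gamma\le s^{3+120/\epsilon}\sqrt N\le N/s. \tag{5}$$

□

## 5. Learning with Given Scopes

The partitions $\pi_k$ depend on the unknown network. When its scopes lie in a known family $\mathcal R$, one small SPN can mix over all the partitions that might arise.

Having seen $x^1,\dots,x^{k-1}$, the learner builds a sum node $Q^k_A$ for each $A\in\mathcal R$, in order of increasing $|A|$. This node gives equal weights to the following children:

1. $E^k_A$;
2. $E^k_{A\setminus A'}\times Q^k_{A'}$, for each $A'\in\mathcal R$ with $A'\subsetneq A$;
3. $Q^k_{A'}\times Q^k_{A\setminus A'}$, for each $A'\in\mathcal R$ with $A'\subsetneq A$ and $A\setminus A'\in\mathcal R$.

The prediction for the next record is $Q^k=Q^k_{[n]}$. Each $E^k_B$ is a mixture of $k$ fully factorized distributions. Hence, if $|\mathcal R|\le s$, then $Q^k$ is an SPN of size $O(ks^3)$ and is built in polynomial time. The construction involves no optimization, and it does not depend on $s$ or $\epsilon$.

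**Theorem 2.** *Let $|\mathcal R|\le s$, $0<\epsilon\le1$ and $N\ge s^{250/\epsilon}$. For every sequence of records $x^1,\dots,x^N$, every subset $K\subseteq[N]$, and every SPN $S$ over $\mathcal R$ of size at most $s$,*

$$\sum_{k\in K}\ell_{Q^k}(x^k)\le(1+\epsilon)\sum_{k\in K}\ell_S(x^k)+7|K|\log s+\frac{3N}{s}. \tag{6}$$

*If $|K|\ge N/s$, the last two terms amount to at most $12\log s$ per record of $K$.*

*Proof.* We may assume that $L=\sum_{k\in K}\ell_S(x^k)$ is finite. Apply Lemma 3 with $h=0$, so that $F=L$.

Fix $k\in K$ and follow the proof of Lemma 1 inside $Q^k$, representing an active node $u$ by $Q^k_{\mathrm{sc}(u)}$. In a step with last arc $i\to j$, take the child of type 2 with $A'=\mathrm{sc}(i)$ if this set differs from $\mathrm{sc}(u)$. Then, if $i$ is a product node, take the child of type 3 given by the scopes of its children. At each final active node, take the child of type 1.

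This makes $|\pi_k|$ choices of types 1 and 2, and fewer than $|\pi_k|$ choices of type 3. Each choice has weight at least $1/(2s)\ge s^{-2}$. All other terms of $Q^k$ are nonnegative, so

$$Q^k(x^k)\ge s^{-4|\pi_k|}\prod_{B\in\pi_k}E^k_B(x^k).$$

By (4), the left side of (6) is at most

$$L+\tfrac4{60}\epsilon L+7M\log s+3N/s.$$

Substituting (3) gives (6). The last assertion follows from $3\le5\log s$. □

Taking $K=[N]$ compares the learner with the quantities of Section 3.

**Corollary 1.** *Under the assumptions of Theorem 2, let $Z$ be the upper likelihood, or the marginal likelihood under any prior, of any CSPN over $\mathcal R$ of size at most $s$. Then*

$$\prod_{k=1}^NQ^k(x^k)\ge Z^{1+\epsilon}s^{-12N}.$$

*Proof.* Apply Theorem 2 to the weights that attain the upper likelihood. No marginal likelihood is larger. □

The left side can be computed in polynomial time. It gives an upper bound on all these likelihoods, and it is itself attained by a known predictor. One can therefore choose among several families of at most $s$ scopes by this score, and compete with the best network over any of them.

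The freedom to choose $K$ gives robustness.

**Corollary 2.** *Under the assumptions of Theorem 2, draw the records independently from any distribution $D$, and let $\bar Q$ be the SPN $\frac1N\sum_kQ^k$. Suppose that $D=\alpha P+(1-\alpha)P'$ for distributions $P,P'$ and some $\alpha\ge1/s$. Then every SPN $S$ over $\mathcal R$ of size at most $s$ satisfies*

$$\mathbb E\,L_P(\bar Q)\le(1+\epsilon)L_P(S)+12\log s.$$

*Proof.* Generate each record from $P$ with probability $\alpha$ and from $P'$ otherwise, and let $K$ index the records drawn from $P$. Since $Q^k$ depends only on earlier records, the expectation of the left side of (6) is $\alpha\sum_k\mathbb E\,L_P(Q^k)$. Take expectations on the right side, divide by $\alpha N$, and use the convexity of $-\log$. □

So one learner is near-optimal for each member of the credal set $\{P:P\le sD\}$. This set contains every distribution of which $D$ is a contamination at a level of up to $1-1/s$.

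Exact maximum likelihood has no such property. If half of the records are all zeros and half are all ones, the best fully factorized model loses $n\log2$ on every record, although each half can be fitted with no loss.

The additive term in Corollary 2 has the right order. If $D$ is uniform on $s$ records, each of their point masses is an admissible $P$, and the losses of any distribution on them average at least $\log s$.

## 6. Learning with Unknown Scopes

We now compete with all SPNs of size at most $s$. With $h=1$ and $\tau=(60/\epsilon)\log s$, Lemma 1(b) restricts the pieces to the family $\mathcal B$ of nonempty sets with at most $2\tau$ elements. We have $|\mathcal B|\le n^{2\tau}$.

Paying $\log|\mathcal B|$ for each use of a piece would cost too much. We arrange to pay it once for the whole dataset, using the specialists of Freund et al. [8] with the sleeping construction of Koolen, Adamskiy and Warmuth [13].

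The learner keeps a weight $W^k_B$ for each $B\in\mathcal B$, with $W^1_B=1$. Its prediction $R^k$ is autoregressive. Let $e_{B,i}(x)$ be the conditional probability under $E^k_B$ of $x_i$, given the values of the earlier variables of $B$. Put $\rho_{B,0}=1$, and define for $i=1,\dots,n$

$$R^k(x_i\mid x_{[i-1]})=\frac{\sum_{B\ni i}W^k_B\,\rho_{B,i-1}\,e_{B,i}(x)}{\sum_{B\ni i}W^k_B\,\rho_{B,i-1}},$$

$$\rho_{B,i}=\begin{cases}\rho_{B,i-1}\,e_{B,i}(x)/R^k(x_i\mid x_{[i-1]})&\text{if }i\in B,\\ \rho_{B,i-1}&\text{otherwise.}\end{cases}$$

After observing $x^k$, let $\rho^k_B$ be the resulting value of $\rho_{B,n}$, and set

$$W^{k+1}_B=W^k_B\,(1-\beta+\beta\rho^k_B),\qquad\beta=s^{-3}.$$

Training, evaluation and sampling take $n^{O(\log s/\epsilon)}\,\mathrm{poly}(N,s)$ arithmetic operations.

**Theorem 3.** *Let $0<\epsilon\le1$ and $N\ge s^{250/\epsilon}$. For every sequence of records, every $K\subseteq[N]$, and every SPN $S$ of size at most $s$,*

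$$\sum_{k\in K}\ell_{R^k}(x^k)\le(1+\epsilon)\sum_{k\in K}\ell_S(x^k)+|K|(\epsilon n+6\log s)+\frac{6N}{s}.$$

*For independent records with $D$ and $P$ as in Corollary 2, the mixture $\bar R=\frac1N\sum_kR^k$ satisfies*

$$\mathbb E\,L_P(\bar R)\le(1+\epsilon)L_P(S)+\epsilon n+15\log s.$$

*Proof.* By the definition of $R^k$, the sum $\sum_BW^k_B\rho_{B,i}$ does not depend on $i$. Hence $\sum_BW^k_B=|\mathcal B|$ for all $k$, and in particular $W^{N+1}_B\le|\mathcal B|$.

Fix $J\subseteq[N]$. Bound the update factor of $B$ from below by $\beta\rho^k_B$ for $k\in J$, and by $1-\beta$ otherwise. This gives

$$\sum_{k\in J}\log\rho^k_B\le\log|\mathcal B|+3|J|\log s+2N/s^3. \tag{7}$$

Assume that the loss $L$ of $S$ on $K$ is finite, and apply Lemma 3 with $h=1$. Because $\pi_k$ is a partition,

$$\ell_{R^k}(x^k)=\sum_{B\in\pi_k}\bigl(\log\rho^k_B-\log E^k_B(x^k)\bigr).$$

At most $s^2$ different sets occur in these partitions. Apply (7) to each, with $J=\{k\in K:B\in\pi_k\}$. By (5), $s^2\log|\mathcal B|\le\Gamma\le N/s$. Adding (4), the total loss on $K$ is at most

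$$L+\tfrac4{60}\epsilon F+6M\log s+6N/s.$$

By (3), this is at most $L+\epsilon F+6|K|\log s+6N/s$, where $F=L+n|K|$. The second assertion follows as in Corollary 2, using $6\le9\log s$. □

The model $\bar R$ is not an SPN, and it need not have tractable marginals. This appears to be unavoidable.

**Theorem 4.** *There is $\epsilon_0>0$ with the following property. Suppose that a randomized algorithm, given samples from any distribution $D$ on $n$ four-valued variables, returns an SPN $Q$ with*

$$\mathbb E\,L_D(Q)\le L_D(S)+\epsilon_0n$$

*for every SPN $S$ of size at most $n/\epsilon_0$. If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm.*

Hardness of structure learning is familiar when the output must stay in a fixed class, such as networks of a given treewidth [22]. In Theorem 4, only the running time limits the size and shape of the output. The proof, in Appendix B, uses Lemma 1 as a lower bound on the loss of any SPN that the algorithm could return.

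## 7. Optimality of the Exponents

A *statistical-query learner* of complexity $T$ sees $D$ only through at most $T$ adaptive queries [11]. A query is a function $\varphi:\mathcal X\to[-1,1]$, and the answer may be any number within $1/T$ of $\mathbb E_D\varphi$. The output can be any distribution.

**Theorem 5.** *Fix a sufficiently small $\epsilon>0$. Let $n$ be large, let $s=n^3$, and let the variables be binary. Suppose that a statistical-query learner of complexity $T$ achieves*

$$\mathbb E\,L_D(Q)\le L_D(D)+\epsilon n$$

*whenever $D$ is computed by an SPN of size at most $s$ over the intervals of $[n]$. Then $T\ge s^{\Omega(1/\epsilon)}$. If it does so for all SPNs of size at most $s$, then $T\ge n^{\Omega(\log s/\epsilon)}$.*

Since $L_D(D)\le n\log2$, Corollary 2 and Theorem 3 with accuracy $\epsilon/2$ meet these requirements at costs $s^{O(1/\epsilon)}$ and $n^{O(\log s/\epsilon)}$. Thus statistical queries cannot improve either exponent by more than a constant factor. The proof, in Appendix C, hides linear codes in the data, following the parity constructions of [4, 12, 21].

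## 8. Conclusion

We have shown that latent sum nodes and shared subnetworks do not prevent efficient learning of SPNs to near-optimal log-loss. If the scopes come from a known family of polynomial size, counting suffices for each fixed accuracy, and the guarantee holds on every large subpopulation. When the scopes must be discovered, near-optimal prediction per variable remains possible in quasi-polynomial time, but producing an SPN that achieves it is NP-hard under randomized reductions.

These results have limits. The learned network is polynomially larger than its competitors. The guarantee concerns log-loss, and does not imply closeness in total variation or the correctness of individual classifications. Records must be complete. We have not optimized the exponent $250/\epsilon$, and the bound says nothing useful about small datasets. Theorem 5 applies only to statistical-query learners.

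Two questions seem natural. The first is whether the term $\epsilon n$ can be removed from Theorem 3 in quasi-polynomial time, which would matter for data of low entropy. The second is how much enlargement is needed for efficient learning with given scopes.

## Appendix A. Hardness of the likelihood bounds

This appendix and the next use the following consequence of [3, 17]. There are constants $\Delta$ and $g>0$ such that, given a graph $G=(V,E)$ with all degrees between $1$ and $\Delta$ and an integer $k$, it is NP-hard to distinguish $\mathrm{OPT}\ge k$ from $\mathrm{OPT}\le k-g|V|$. This holds when OPT is the size of a maximum cut, and also when it is the size of a maximum independent set.

*Proof of Theorem 1.* Take a maximum cut instance, and split $E$ greedily into $\chi=2\Delta-1$ matchings $M_1,\dots,M_\chi$. Use a selector variable $Y\in[\chi]$ and a binary variable $X_u$ for each vertex. Let $U_u$ be a precise uniform distribution on $X_u$, and let $T_u$ be an $\eta$-contaminated one. Thus $T_u(1)=(1+\eta z_u)/2$ with $z_u\in[-1,1]$. For a rational constant $0<\gamma\le\min\{1/6,\eta^2g/(9\Delta)\}$, the network is

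$$\frac1\chi\sum_{j=1}^\chi[Y=j]\prod_{uv\in M_j}\bigl(\gamma T_uT_v+(1-\gamma)U_uU_v\bigr)\prod_{u\text{ not covered by }M_j}U_u,$$

where each node $T_u$ is shared among the branches.

Fix $\sigma\in\{1,-1\}$. For each $j$, include two records with $Y=j$ that are complementary on all the $X_u$. They give the ends of each edge of $M_j$ equal values if $\sigma=1$, and different values if $\sigma=-1$.

An edge $uv$ contributes the factors $(1+\gamma y_\pm)/4$ to its two records, where

$$y_\pm=(1\pm\eta z_u)(1\pm\sigma\eta z_v)-1.$$

We have $|y_\pm|\le3$ and $y_++y_-=2\sigma\eta^2z_uz_v$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, the log-likelihood $\Lambda(z)$ differs by at most $18\gamma^2|E|$ from

$$-2\chi(\log\chi+|V|\log2)+2\sigma\gamma\eta^2\sum_{uv\in E}z_uz_v.$$

By multilinearity, the minimum of the last sum is $|E|-2\,\mathrm{OPT}$. Consider $\min_z\Lambda$ when $\sigma=1$, and $\max_z\Lambda$ when $\sigma=-1$. In either case, the values for the two kinds of instance lie on opposite sides of a known gap of length at least

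$$4\gamma\eta^2g|V|-36\gamma^2|E|\ge2\gamma\eta^2g|V|.$$

As $|\Lambda|=O(|V|)$, this proves the first two claims.

For the marginal likelihood, take $\sigma=-1$ and repeat the dataset $r$ times. The function $\Lambda$ is $O(|V|)$-Lipschitz in the maximum norm. The points within distance $1/r$ of a maximizer have prior mass at least $(2r)^{-|V|}$. So the log marginal likelihood, divided by $r$, is within $O(|V|\log(2r)/r)$ of $\max_z\Lambda$. A large constant $r$ preserves the gap. □

## Appendix B. Hardness of producing a sum-product network

*Proof of Theorem 4.* Take an independent set instance, and put $\delta=g/6$ and $m=|V|^2$. For a constant $d$, one can construct in polynomial time a $d$-regular bipartite multigraph $H$ with $m$ vertices on each side, in which any two sets of at least $\delta m$ vertices on opposite sides are joined by an edge. Powers of the Margulis expanders have this property, by the expander mixing lemma [10].

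Form $G'$ by making $m$ copies of each vertex of $G$ and replacing each edge of $G$ by a copy of $H$. The variables are the $n=dm|E|=\Theta(m|V|)$ edges of $G'$. Each variable consists of two bits, one owned by each end of the edge. Let $D$ be uniform subject to the bits of each vertex having even parity. It is easy to sample from $D$.

A set $B$ of variables *captures* a vertex of $G'$ if it contains all edges at that vertex. Let $\kappa(B)$ be the number of vertices it captures. On the support of $D$, the marginal $D_B$ satisfies

$$-\log D_B(x_B)=|B|\log4-\kappa(B)\log2. \tag{8}$$

Write $L_0=n\log4-mk\log2$.

*A large independent set gives a good network.* Suppose that $\mathrm{OPT}\ge k$. The copies of $k$ independent vertices have pairwise disjoint sets of edges, each of bounded size. Multiply the marginals of $D$ on these sets by uniform distributions on the other variables. This is an SPN of size $O(n)$, and by (8) its loss is at most $L_0$.

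*Otherwise small sets capture few vertices.* Suppose that $\mathrm{OPT}\le k-g|V|$, and take any partition $\pi$ of the variables into sets of size at most $\delta m/2$. Each set captures at most $\delta m$ vertices. Let $I$ consist of the vertices of $G$ with at least $3\delta m$ captured copies.

We claim that $I$ is independent. Suppose that $u,v\in I$ are adjacent. List the sets of $\pi$, and take the shortest prefix that captures at least $\delta m$ copies of one of the two, say $u$. It captures fewer than $2\delta m$ copies of $v$, so the remaining sets capture at least $\delta m$ copies of $v$. By the property of $H$, some edge joins vertices captured by different sets. That edge would belong to both sets, which is impossible. Consequently,

$$\sum_{B\in\pi}\kappa(B)\le m(|I|+3\delta|V|)\le m(k-g|V|/2). \tag{9}$$

*In that case every network that the algorithm can return is poor.* Let $Q$ have quasi-polynomial size, and let $Q'=(Q+U_{[n]})/2$. For large $n$, the network $Q'$ has size at most $s=\lfloor e^{\sqrt n}\rfloor$, and $\ell_{Q'}\le3n$ everywhere.

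Apply Lemma 1 to $Q'$ with $h=1$ and $\tau=\delta m/4$. This is allowed because $\log s=O(|V|^{3/2})=o(\tau)$. Every record $x$ receives a partition $\pi(x)$ into sets of size at most $\delta m/2$. Both $|\pi(x)|\log s$ and the error term in Lemma 1(c) are $o(n)$, uniformly in $x$.

For a piece $(B,p)$ and an assignment $a$, let $\nu$ be the probability under $D$ that the piece is used with $x_B=a$. Then $\nu\le D_B(a)$. When $\nu>0$, the inequality $\log t\le t$ gives

$$-\nu\log D_B(a)\le-\nu\log\nu\le-\nu\log p(a)+2\nu\log s+p(a)/s^2.$$

Adding over all pieces and assignments yields

$$\mathbb E_D\sum_{B\in\pi(x)}-\log D_B(x_B)\le L_D(Q')+o(n).$$

By (8) and (9),

$$L_D(Q')\ge L_0+\tfrac12gm|V|\log2-o(n)\ge L_0+4\epsilon_0n$$

for a small constant $\epsilon_0\le1/4$. Decrease $\epsilon_0$ if necessary so that the network of the first case has size at most $n/\epsilon_0$.

*The reduction.* If $\mathrm{OPT}\ge k$, Markov's inequality shows that the algorithm returns $Q$ with $L_D(Q)\le L_0+2\epsilon_0n$ with probability at least $\epsilon_0/2$. Also $L_D(Q')\le L_D(Q)+\log2$. Run the algorithm a large constant number of times. Estimate each $L_D(Q')$ to within $\epsilon_0n/2$ from fresh samples, which is possible since $0\le\ell_{Q'}\le3n$. Accept if some estimate is at most $L_0+3\epsilon_0n$. This distinguishes the two cases with bounded error. □

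## Appendix C. Statistical-query lower bounds

*Proof of Theorem 5.* Let

$$r=\lceil\log_2n\rceil,\qquad t=\lfloor r/(8\epsilon)\rfloor,\qquad b=\lfloor n/(2t)\rfloor.$$

Choose disjoint ordered blocks $B_1,\dots,B_b$ of $t$ variables. Let $D$ be uniform subject to $A_jx_{B_j}=c_j$ for all $j$. Here $A_j$ is an $r\times t$ matrix of rank $r$ over $\mathbb F_2$, and the $c_j$ are independent and uniform. For large $n$,

$$L_D(D)=(n-br)\log2\le n\log2-2\epsilon n. \tag{10}$$

To represent a block, use one sum node for each position and each attainable syndrome of the remaining suffix. Multiplying the blocks and the free variables gives an SPN of size $O(n2^r)\le s$. Its scopes can be taken to be intervals if the blocks are intervals.

We choose the blocks and matrices at random. Given the earlier choices, the support of each fixed nonzero combination of the rows of $A_j$ will equal any given set of variables with probability at most $\mu$.

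- For the first claim, use consecutive intervals and independent uniform matrices of full rank. Then $\mu=1/(2^t-1)$.
- For the second claim, fix a matrix whose nonzero row combinations all have weight at least $t/4$. It exists by Hoeffding's inequality and a union bound, since $2^re^{-t/8}<1$. Choose each ordered block uniformly from the unused variables, of which there are at least $n/2$. Then we may take $\mu=(2t/n)^{t/4}$.

Fix a query $\varphi$, and let $D_j$ impose only the first $j$ constraints, so that $D_0$ is uniform. Condition on the first $j-1$ blocks and constraints. Let $\psi$ be the average of $\varphi$ over those blocks under their constraints. Then $\mathbb E_{D_j}\varphi-\mathbb E_{D_{j-1}}\varphi$ is a signed sum of $2^r-1$ Fourier coefficients of $\psi$, one for each nonzero row combination of $A_j$. By Parseval's identity, each has expected square at most $\mu$. Therefore, over the choice of $D$,

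$$\mathbb E\,\bigl|\mathbb E_D\varphi-\mathbb E_{D_0}\varphi\bigr|\le b2^r\sqrt\mu\le2n^2\sqrt\mu.$$

Let the oracle answer $\mathbb E_{D_0}\varphi$ whenever this is permitted. Let $Q_0$ be the learner's output when all answers have this form. The queries in that run, and $Q_0$, are independent of $D$. Suppose that $2n^3T^2\sqrt\mu\le1$. By Markov's inequality and a union bound, the actual output equals $Q_0$ with probability at least $1-1/n$.

Since the $c_j$ are uniform, a fresh record $x$ from the random distribution $D$ is uniform and independent of $Q_0$. Thus $Q_0(x)\le n2^{-n}$ with probability at least $1-1/n$. The expected loss is therefore at least

$$(1-2/n)(n\log2-\log n).$$

By (10), this exceeds $L_D(D)+\epsilon n$ for large $n$, a contradiction. Hence $T>(2n^3\sqrt\mu)^{-1/2}$, and the two values of $\mu$ give the two bounds. □
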